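\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{problem}[theorem]{Problem}

\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\pistar}{\pi^\star}
\newcommand{\piref}{\pi^{\mathrm{ref}}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\comp}{\mathtt{comp}}
\newcommand{\Base}{\mathtt{Base}}
\newcommand{\Lift}{\mathtt{Lift}}
\newcommand{\Bag}{\mathtt{BagLearn}}
\newcommand{\Auto}{\mathtt{AutoLearn}}
\newcommand{\nweak}{n_{\mathtt{weak}}}
\newcommand{\nsample}{n_{\mathtt{sample}}}
\newcommand{\nquery}{n_{\mathtt{query}}}
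\newcommand{\nbase}{n_{\mathtt{base}}}
\newcommand{\ncomp}{n_{\mathtt{comp}}}
\newcommand{\Cans}{C_{\mathtt{ans}}}
\newcommand{\Cseq}{C_{\mathtt{seq}}}

\title{Learning Semiautomata with Curriculum:\\[2pt] A Short Proof of Compositional Generalization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A learner that can cut a long computation into short ones, and choose which of them to train on, needs to see very few intermediate states. \citet{partII} made this precise for semiautomata: any weak next-state learner can be turned into a predictor of the state after $T$ steps, with an overhead of $2^{\Ot(\sqrt{\log T})}$ in samples and state queries. Their proof rests on a delicate analysis of an approximate sampler for boosting distributions. We simplify the curriculum and prove the same guarantee in about a page, using only a union bound and the inequalities of Jensen and Markov. Each training example is obtained by cutting a few fresh instances into blocks and keeping one block, whose weight doubles with every earlier mistake on it. (i)~With interactive chain-of-thought supervision, this recovers the full black-box theorem for every $T$, and slightly improves its dependence on both the length and the accuracy. (ii)~With verifier feedback, the same lemma recovers the reduction from length-$T$ to length-$B$ fine-tuning.
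\end{abstract}

\setcounter{tocdepth}{1}
\tableofcontents

\section{Introduction}

Chain-of-thought supervision makes a long computation learnable by exposing its individual steps \citep{joshi}. It is expensive, since one demonstration of a $T$-step computation contains $T$ labels. A curriculum can lower this cost by deciding which labels are worth requesting.

\citet{partI} showed how boosting can select the problems to be labeled. In a sequel, \citet{partII} let the learner also cut problems into shorter ones, and obtained a supervision cost subpolynomial in $T$. Their algorithm, $\Auto$, follows a natural recursion: split, boost, and compose. Its analysis is long because the distributions prescribed by boosting cannot be sampled cheaply, so the algorithm must make do with a biased sampler. This suggests a question:
\begin{center}
Can the curriculum be built from distributions that are \emph{easy to sample exactly}?
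\end{center}

\subsection{Contributions}

We show that it can. We keep the recursion of \citet{partII} and replace the rule that selects training examples. The new rule normalizes multiplicative weights separately within each small group of examples, a device that \citet{fms} used for learning with corrupted inputs. Our observation is that if a group consists of the blocks of several \emph{independent} instances, then a single step increases the length and restores the accuracy (Lemma~\ref{lem:lift}).

\paragraph{Section~\ref{sec:isft}: Interactive chain-of-thought supervision (iSFT).}
Iterating this step proves the guarantee in the main theorem of \citet{partII}, for an arbitrary weak learner and with the same efficiency in calls to it (Theorem~\ref{thm:main}). The proof is self-contained. It uses no rejection sampling, change of measure, or Chernoff bound.

\paragraph{Section~\ref{sec:rl}: Verifier feedback (RLVR).}
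Two applications of the step give their reduction for improving a reference model that is competent only on short blocks (Theorem~\ref{thm:rl}).

\subsection{Organization}

Section~\ref{sec:setting} fixes the setting. Sections~\ref{sec:isft} and~\ref{sec:rl} state the algorithms and guarantees, Section~\ref{sec:techniques} explains the idea, and Section~\ref{sec:discussion} notes what remains open. Appendix~\ref{app:related} covers related work. The whole proof of the main theorem is in Appendix~\ref{app:main}, and Appendix~\ref{app:rl} treats RLVR.

\section{Problem Setting and Overview of Results}\label{sec:setting}

Both settings are those of \citet{partII}. We write $\log$ for the base-$2$ logarithm.

\subsection{Preliminaries: Semiautomata, Blocks, and Composition}

The target is an unknown transition function $\pistar:S\times\Sigma\to S$ from a class $\Pi$. An \emph{instance} of length $t\ge1$ is a pair $x=(s_0,w_{1:t})\in S\times\Sigma^t$. Its label is the terminal state $\pistar(x):=s_t$, where $s_i=\pistar(s_{i-1},w_i)$. Let $\X_\tau$ be the set of instances of length \emph{at most} $\tau$. A \emph{model} is a function $g:\X_\tau\to S$, and $\err_\rho(g)=\Pr_{x\sim\rho}[g(x)\ne\pistar(x)]$.

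\begin{definition}[Blocks and composition]
Fix $\tau$, and cut the word of an instance $x$ into consecutive pieces $u_1,\dots,u_r$ of length $\tau$, the last possibly shorter. The \emph{blocks} of $x$ are the instances $z_i=(y_{i-1},u_i)\in\X_\tau$, where $y_0=s_0$ and $y_i=\pistar(z_i)$. Thus $y_r=\pistar(x)$. For $g:\X_\tau\to S$, the \emph{composed model} $g^\circ$ runs the same recursion with $g$ in place of $\pistar$ and outputs the last state.
\end{definition}

\noindent An instance in $\X_{L\tau}$ has at most $L$ blocks. By induction along the blocks,
\begin{equation}\label{eq:compose}
g\text{ is correct on every block of }x\quad\Longrightarrow\quad g^\circ(x)=\pistar(x).
\end{equation}

\subsection{Setting I: Interactive Chain-of-Thought Supervision (iSFT)}

\begin{problem}[iSFT]
A \emph{query} submits any instance $x$ and receives $\pistar(x)$. An algorithm is an \emph{$(\eps,\delta)$-learner for length $\tau$ with sample size $n$} if the following holds for every $\pistar\in\Pi$ and every distribution $\rho$ on $\X_\tau$. Given $n$ i.i.d.\ instances from $\rho$ and access to queries, it returns a model $g$ that has $\err_\rho(g)\le\eps$ with probability at least $1-\delta$. We seek a learner for length $T$ whose sample size $\nsample$ and number of queries $\nquery$ are small.
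\end{problem}

\noindent The class $\Pi$ is accessed only through the following black box.

\begin{definition}[Weak learner]\label{def:weak}
An algorithm $\Base$ is a \emph{weak learner} with sample complexity $\nweak(\cdot)$ if, for every $\pistar\in\Pi$, $\delta_0\in(0,1)$ and distribution on $S\times\Sigma$, it maps $\nweak(\delta_0)$ i.i.d.\ examples labeled by $\pistar$ to a model that has error at most $1/4$ with probability at least $1-\delta_0$. It may be randomized, and its output need not lie in $\Pi$.
\end{definition}

\subsection{Setting II: Verifier Feedback (RLVR)}

\begin{problem}[RLVR]
Here $\rho$ is supported on $S\times\Sigma^T$, and a query submits a pair $(x,s)\in\X_T\times S$ to a \emph{verifier}, which reveals only whether $s=\pistar(x)$. The learner can also roll out a stochastic reference model $\piref$. For some $B$ dividing $T$, a rollout on any length-$B$ instance ends in the correct state with probability at least $1/\Cans$, and is correct at every step with probability at least $1/\Cseq$. Besides $\nsample$ and $\nquery$, we count the number $\ncomp$ of states generated during training by $\piref$ or by members of $\Pi$.
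\end{problem}

\subsection{Overview of Results}

If $S$ is finite and $\Pi$ has Natarajan dimension $d$, then next-token prediction, which returns any member of $\Pi$ consistent with the data, is a weak learner with $\nweak(\delta_0)=O(d\log|S|+\log(1/\delta_0))$ \citep{daniely}. For this choice of $\Base$, the main result reads as follows.

\begin{theorem}[Main result for iSFT (informal; see Theorem~\ref{thm:main})]
There is an $(\eps,\delta)$-learner for length $T$, efficient given a next-token prediction oracle, with
\[
\nsample,\ \nquery\le 2^{O(\sqrt{\log T\log\log T})}\cdot\frac{\log(2/\eps)}{\eps}\cdot\left(d\log|S|+\log\frac{\log(2/\eps)}{\delta}\right).
\]
\end{theorem}

\noindent In the RLVR setting, all costs depend on $\piref$ only through its coverage at length $B$ (Section~\ref{sec:rl}).

\section{iSFT: A Curriculum without Rejection Sampling}\label{sec:isft}

\subsection{Algorithm Template: One Block from Each Bag}

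Algorithm~\ref{alg:lift} turns a learner $A$ for length $\tau$ into a learner for length $L\tau$. A \emph{bag} is the list of all blocks of $N$ independent instances, with repetitions kept. Every bag supplies exactly one training instance for $A$ and is then discarded.

\begin{algorithm}[ht]
\caption{$\Lift(A\,\|\,L,N)$}\label{alg:lift}
\begin{algorithmic}[1]
\State \textbf{Input:} a learner $A$ for length $\tau$ with sample size $n$; i.i.d.\ instances from a distribution $\rho$ on $\X_{L\tau}$.
\For{$j=1,\dots,k$, where $k=\lceil12\log(NL)\rceil$,}
  \State Let $M_{j-1}(z)$ denote the number of models among $g_1,\dots,g_{j-1}$ that err on $z$.
  \For{$i=1,\dots,n$}
    \State Take $N$ fresh instances. Find their bag $b$ and its labels, using at most $L$ queries per instance.
    \State Pick one entry $z_{j,i}$ of $b$, giving entry $z$ probability proportional to $2^{M_{j-1}(z)}$.
  \EndFor
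  \State Train $g_j\gets A(z_{j,1},\dots,z_{j,n})$.
\EndFor
\State \textbf{Return:} $g^\circ$, where $g$ is the plurality vote of $g_1,\dots,g_k$ (ties broken by a fixed rule).
\end{algorithmic}
\end{algorithm}

\begin{lemma}[Lifting]\label{lem:lift}
Let $L\ge1$ and $N\ge2$ be integers, and let $k=\lceil12\log(NL)\rceil$. If $A$ is a $(1/4,\delta)$-learner for length $\tau$ with sample size $n$, then $\Lift(A\,\|\,L,N)$ is a $(2/N,k\delta)$-learner for length $L\tau$ with sample size $kNn$.
\end{lemma}

With $N=8$ the error is again $1/4$, so the step can be repeated. Each repetition multiplies the length by $L$ and the sample size by only $O(\log L)$. A last step with larger $N$ brings the error down to $\eps$. Given $L\ge2$ and $\delta_0$, let $A_0$ label $\nweak(\delta_0)$ instances of length $1$ by queries and run $\Base$ on them. Put $H=\lceil\log T/\log L\rceil$ and define
\begin{equation}\label{eq:baglearn}
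A_i=\Lift(A_{i-1}\,\|\,L,8)\quad(1\le i\le H),\qquad \Bag=\Lift\big(A_H\,\|\,1,\lceil2/\eps\rceil\big).
\end{equation}

\subsection{Main Result: Subpolynomial Sample and Query Complexity}

Shorter instances are always allowed, so we may assume $T\ge4$.

\begin{theorem}[Main guarantee for $\Bag$]\label{thm:main}
There is an absolute constant $C$ with the following property. Let $\Base$ be any weak learner, let $T\ge4$ and $\eps,\delta\in(0,1)$, and set
\[
h=2^{C\sqrt{\log T\log\log T}}\log(2/\eps),\qquad L=\big\lceil2^{\sqrt{\log T\log\log T}}\big\rceil,\qquad\delta_0=\delta/h.
\]
Then $\Bag$ is an $(\eps,\delta)$-learner for length $T$ with
\begin{equation}\label{eq:general}
\nsample,\ \nquery\le\frac{h\cdot\nweak(\delta/h)}{\eps}.
\end{equation}
It calls $\Base$ at most $h$ times, and evaluates the models returned by $\Base$ at most $2hT\nsample$ times in training and $hT$ times per prediction. In particular, if $\nweak(\delta_0)\le\comp(\Pi)\log(1/\delta_0)$ and $\eps,\delta\le1/2$, then\footnote{The restriction only keeps the logarithms in \eqref{eq:generic} away from zero. A larger $\eps$ or $\delta$ can be replaced by $1/2$.}
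\begin{equation}\label{eq:generic}
\nsample,\ \nquery\le2^{O(\sqrt{\log T\log\log T})}\cdot\frac{\comp(\Pi)\log^2(1/\eps)\log(1/\delta)}{\eps}.
\end{equation}
\end{theorem}

\noindent Lemma~\ref{lem:lift} and Theorem~\ref{thm:main} are proved in Appendix~\ref{app:main}.

\subsection{Comparison with the Original Guarantee}

Bound \eqref{eq:generic} gives the guarantee in the main theorem of \citet[Section~3.3]{partII}, with the same oracle and the same assumption on $\Base$. The algorithm achieving it is $\Bag$; we do not reanalyze the sampler inside $\Auto$.

Their most general statement (Appendix~C there) assumes that $\sqrt{\log T}$ is an integer. It allows $h'$ calls to $\Base$ and
\[
\frac{h'}{\eps}\max\big\{\nweak(\delta/h'),\log(h'/\delta)\big\}\ \text{ samples and queries, where }\ h'=2^{O(\sqrt{\log T}\,\cdot\,\log\log T)}\log^2(1/\eps).
\]
Our proof of \eqref{eq:general} works with any larger value of $h$, so it covers this statement too. It also removes the condition on $T$, moves $\log\log T$ under the square root, and saves a factor $\log(1/\eps)$.

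\section{RLVR: Lifting a Block Learner}\label{sec:rl}

A \emph{block learner} with costs $(m,q,c)$ takes $m$ i.i.d.\ instances from any distribution on $S\times\Sigma^B$, calls the verifier at most $q$ times, and generates at most $c$ states. It returns a member of $\Pi$ whose $B$-step simulation has error at most $1/4$, except with a specified failure probability. Given a block learner $A$, we run
\begin{equation}\label{eq:rl}
\Lift\big(\,\Lift(A\,\|\,T/B,8)\ \big\|\ 1,\lceil2/\eps\rceil\,\big).
\end{equation}
The inner step labels blocks by the guess-and-check method of \citet{partII}, which rolls out $\piref$ until the verifier accepts. The outer step needs only mistake counts, and the verifier supplies them directly.

\begin{theorem}[Guarantee for RLVR]\label{thm:rl}
Let $\eps,\delta\in(0,1)$, $N=\lceil2/\eps\rceil$ and $K=\lceil12\log(8T/B)\rceil\cdot\lceil12\log N\rceil$. Let $A$ be a block learner with costs $(m,q,c)$ and failure probability $\delta/(2K)$, and put $R=\lceil\Cans\ln(16KmT/(B\delta))\rceil$. Then \eqref{eq:rl} can be implemented to achieve error at most $\eps$ with probability at least $1-\delta$, with $\nsample=8KNm$ and
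\[
\nquery\le K\big(\nsample+8mRT/B+q\big),\qquad \ncomp\le K\big(2T\nsample+8mRT+c\big).
\]
\end{theorem}

\noindent The proof is in Appendix~\ref{app:rl}. The block learner used by \citet[Section~4.2]{partII} is $\mathtt{RLFineTune}$ from \citet{partI}, which has $m=\Ot(d)$, $q=\Ot(d\Cseq)$ and $c=\Ot(dB\Cseq)$ for Natarajan dimension $d$. Here $\Ot$ hides polylogarithmic factors in all parameters. With this subroutine, Theorem~\ref{thm:rl} gives their bounds:
\[
\nsample=\Ot\Big(\frac d\eps\Big),\quad
\nquery=\Ot\Big(\frac d\eps+\frac TB\,d\Cans+d\Cseq\Big),\quad
\ncomp=\Ot\Big(\frac{dT}\eps+dT\Cans+dB\Cseq\Big).
\]

\section{Overview of Analysis Techniques: Normalization and Independence}\label{sec:techniques}

\paragraph{Normalize inside the bag.}
Let $W(b)$ be the total weight of a bag, and let $W(b,F)$ be the weight of its entries in a set $F$. Ordinary boosting and $\Lift$ assign $F$ the probabilities
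\[
\frac{\E[W(b,F)]}{\E[W(b)]}\qquad\text{and}\qquad\E\left[\frac{W(b,F)}{W(b)}\right],
\]
respectively. The first can be dominated by rare bags with many heavy blocks. \citet[Section~5.3]{partII} show that sampling from it, even approximately, can take $L^{\Omega(1)}$ instances, which would compound to $T^{\Omega(1)}$ over the recursion. Their inverted sampler, nested good events, density-ratio bounds and extra boosting levels all serve to get around this obstacle. The second distribution is sampled exactly from one bag.

\paragraph{Recover accuracy from independence.}
Local normalization controls only $\E[\log W]$, whereas ordinary boosting controls $\E[W]$. The conclusion is accordingly weak: the vote is correct on an entire bag with probability at least $1/6$. But the bag comes from $N$ independent instances, so the error $p$ on one instance satisfies $(1-p)^N\ge1/6$. This forces $p\le2/N$.

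\section{Discussion}\label{sec:discussion}

The subpolynomial rate comes from one trade-off: splitting an instance costs $L$ queries, and each of the $\log T/\log L$ levels multiplies the sample size by $O(\log L)$. Our argument does not settle the question of \citet[Section~6.2]{partII} of whether polylogarithmic dependence on $T$ is possible in general. They achieve it given an online learner with a finite mistake bound. \citet{wu} shows that halving-type mistake bounds cannot always be attained with polynomially many calls to an empirical risk minimizer, even when the inputs are known in advance, so an oracle-efficient solution may need a different route.

\appendix

\section{Additional Related Work}\label{app:related}

The problem, the recursion, and the choice of roughly $\sqrt{\log T}$ levels are due to \citet{partII}. The closest antecedent of Lemma~\ref{lem:lift} is the algorithm of \citet{fms}, which normalizes multiplicative weights over the corruptions of each example in a fixed sample. \citet{ahmadi} show that its majority vote has robust error at most about twice the optimum. Our bags play the role of their sets of corruptions. We run the update on fresh data with a black-box learner, and absorb the constant-factor loss by pooling independent instances.

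The total-weight potential goes back to \citet{lw}, and boosting on a stream of fresh examples is developed in \citet{freund}. Picking one element of a weighted batch is sampling/importance resampling \citep{rubin}, though we never need it to approximate a target distribution. For $L=1$, the training distributions of $\Lift$ have density at most $N$ relative to $\rho$, so it is a smooth booster in the sense of \citet{servedio}. Smooth boosters with $O(\log(1/\eps))$ rounds are already known \citep{barak}.

When whole chains of thought are observed, the number of traces needed is independent of $T$ \citep{hanneke,li,altabaa}. Each trace still contains $T$ labels, so these results do not give sublinear query complexity.

\section{Analysis of \texorpdfstring{$\Bag$}{BagLearn}: Proof of Theorem~\ref{thm:main}}\label{app:main}

\subsection{The Lifting Step: Proof of Lemma~\ref{lem:lift}}

There are $k$ rounds, each using $n$ bags of $N$ instances, so the sample size is $kNn$.

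Let $\nu_j$ be the law of the block picked from a fresh bag in round $j$. It is determined by $g_1,\dots,g_{j-1}$, and given the earlier rounds, $z_{j,1},\dots,z_{j,n}$ are i.i.d.\ from $\nu_j$. By the guarantee for $A$ and a union bound, with probability at least $1-k\delta$,
\begin{equation}\label{eq:weak}
\err_{\nu_j}(g_j)\le1/4\qquad\text{for all }j=1,\dots,k.
\end{equation}
Fix any models $g_1,\dots,g_k$ satisfying \eqref{eq:weak}. We show that $p=\err_\rho(g^\circ)$ is at most $2/N$.

Draw new independent instances $x_1,\dots,x_N\sim\rho$; these are the only randomness from now on. Let $b$ be their bag, and put
\[
W_j=\sum_{z\in b}2^{M_j(z)},\qquad\text{where }M_j(z)=\big|\{i\le j:g_i(z)\ne\pistar(z)\}\big|.
\]
Then $W_0\le NL$ and $W_k\ge1$. Passing from $W_{j-1}$ to $W_j$ doubles the weights of exactly the entries on which $g_j$ errs. By the definition of $\nu_j$,
\[
\E\left[\frac{W_j}{W_{j-1}}\right]
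=1+\E\left[\sum_{z\in b}\frac{2^{M_{j-1}(z)}}{W_{j-1}}\,\mathbf 1\{g_j(z)\ne\pistar(z)\}\right]
=1+\err_{\nu_j}(g_j)\le\frac54<2^{1/3}.
\]
Jensen's inequality gives $\E[\log(W_j/W_{j-1})]\le1/3$. Summing over $j$,
\[
\E[\log W_k]\le\log(NL)+\frac k3\le\frac k{12}+\frac k3=\frac{5k}{12}.
\]
If $g^\circ$ errs on some $x_i$, then by \eqref{eq:compose} the vote $g$ errs on some $z\in b$. At least half of the models then err on $z$, so $\log W_k\ge k/2$. Since $\log W_k\ge0$, Markov's inequality yields
\[
1-(1-p)^N=\Pr[\,g^\circ\text{ errs on some }x_i\,]\le\frac{5k/12}{k/2}=\frac56 .
\]
Hence $e^{-Np}\ge(1-p)^N\ge1/6>e^{-2}$, and so $p\le2/N$.\qed

\subsection{Unrolling the Recursion: Proof of Theorem~\ref{thm:main}}

Put $N=\lceil2/\eps\rceil\le3/\eps$. Each of $A_1,\dots,A_H$ in \eqref{eq:baglearn} runs $k=\lceil12\log(8L)\rceil$ rounds, and the last step runs $k'=\lceil12\log N\rceil$ rounds. So $\Base$ is called $\nbase=k'k^H$ times.

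\paragraph{Accuracy and sample size.}
By Definition~\ref{def:weak}, Lemma~\ref{lem:lift} and induction, $A_i$ is a $(1/4,k^i\delta_0)$-learner for length $L^i$ with sample size $(8k)^i\nweak(\delta_0)$. Since $L^H\ge T$, one more application shows that $\Bag$ is an $(\eps,\nbase\delta_0)$-learner for length $T$ with
\[
\nsample=k'N(8k)^H\,\nweak(\delta_0).
\]

\paragraph{Queries and evaluations.}
Each level passes down at most half as many instances as it receives. All levels together, including $A_0$, therefore handle at most $2\nsample$ instances. Each costs at most $L$ queries, so $\nquery\le2L\,\nsample$. Computing the mistake counts for one such instance, or making one prediction, evaluates each model returned by $\Base$ at most once per letter. This is at most $\nbase T$ evaluations.

\paragraph{Choice of parameters.}
For the stated $L$, we have $H\le1+\sqrt{\log T/\log\log T}$ and $\log(8k)=O(\log\log T)$. Thus both $L$ and $(8k)^H$ are $2^{O(\sqrt{\log T\log\log T})}$. Also $k'=O(\log(2/\eps))$, so for a large enough absolute constant $C$,
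\[
6L\,k'(8k)^H\le h .
\]
This gives $\nbase\le h$, failure probability $\nbase\delta_0\le\delta$, the stated numbers of evaluations, and \eqref{eq:general}. Finally, for $\eps,\delta\le1/2$ we have $\log(2/\eps)\le2\log(1/\eps)$ and $\log(h/\delta)=O\big(\sqrt{\log T\log\log T}\cdot\log(1/\eps)\log(1/\delta)\big)$. Substituting $\nweak(\delta/h)\le\comp(\Pi)\log(h/\delta)$ into \eqref{eq:general} gives \eqref{eq:generic}.\qed

\section{Analysis of the RLVR Reduction: Proof of Theorem~\ref{thm:rl}}\label{app:rl}

\paragraph{Accuracy.}
Suppose first that exact labels are available. The proof of Lemma~\ref{lem:lift} uses its input learner only on distributions of blocks that actually occur. In \eqref{eq:rl} these have length exactly $B$ for the inner step and exactly $T$ for the outer step. The lemma therefore applies twice. It gives error at most $\eps$ with probability at least $1-\delta/2$, using $8KNm$ instances and $K$ calls to $A$.

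We now replace the labels by verifier calls. In the outer step, each instance is its own only block, and its mistake count is found by verifying the predictions of the earlier models. The inner steps receive $8Km$ instances in total, with $J=8KmT/B$ blocks. Label the blocks of each instance from left to right. For each block, draw up to $R$ rollouts of $\piref$ and take a terminal state that the verifier accepts; halt with an arbitrary model if there is none. A given block causes a halt with probability at most $e^{-R/\Cans}\le\delta/(2J)$. Unless a halt occurs, the run coincides with the run using exact labels. The total failure probability is thus at most $\delta$.

\paragraph{Costs.}
The outer step makes at most $K\nsample$ verifier calls. Labeling blocks takes at most $JR$ verifier calls and $JRB$ generated states. The calls to $A$ take at most $Kq$ verifier calls and $Kc$ states. The two levels handle at most $2\nsample$ instances, and evaluating the earlier models on one of them generates at most $KT$ states. Adding these terms gives the stated bounds.\qed

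\end{document}
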